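# How Fast Can Extremal Dependence Weaken in a Gaussian Scale Mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian scale mixtures are popular for spatial extremes because their dependence can weaken with the threshold at many different rates. We ask whether there is a fastest rate, and we determine it. Let $\chi_D(u)$ be the probability that $D$ sites all exceed their $u$-quantiles, divided by $1-u$. For $1/2\le v<u<1$, we find the best possible lower bound on $\chi_D(u)$ in terms of $\chi_D(v)$, and the best possible one in terms of $\chi_D(v)$ and $\chi_D(1/2)$. Both bounds are explicit and hold for every distribution of the random scale, every correlation matrix and every number of sites. The worst case is a Gaussian pair that is switched on with a certain probability and is otherwise negligible. The main tool is a reverse isoperimetric inequality: among centered Gaussian vectors with unit variances and a given probability of jointly exceeding a nonnegative level, a pair has the smallest probability of jointly exceeding any higher level. The results give lower bounds on joint risk beyond the range of the data without a parametric model for the scale.

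**Keywords:** asymptotic independence; extrapolation; Gaussian minimum; joint exceedance; random scale model; reverse isoperimetric inequality.

## 1 Introduction

### 1.1 Motivation

Environmental extremes often become more localized as they become more severe. To describe this, Huser, Opitz and Thibaud (2017) proposed copulas based on the process $X(s)=RW(s)$, where $W$ is Gaussian and $R$ is a random scale. They showed that a Weibull-type scale gives asymptotic independence and a regularly varying scale gives asymptotic dependence, and they built parametric families joining the two cases. Such a family is fitted above a threshold $v$ and then used at much higher thresholds $u$.

It is natural to ask how much of this extrapolation is forced by the construction $RW$, and how much comes from the family chosen for $R$. Huser et al. (2017) illustrate their models against a Gaussian copula matched at $v=0.95$, and one might guess that the Gaussian curve always falls fastest. It does not. We are therefore led to the following question: *given the strength of dependence at one threshold, how weak can it be at a higher one, if nothing is assumed about the scale, the correlations or the number of sites?*

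Existing tail theory concerns the limit $u\to1$ under assumptions on the tail of $R$. Hashorva (2010), Huser et al. (2017) and Engelke, Opitz and Wadsworth (2019) obtained bivariate decay rates, and Tankov (2016) obtained logarithmic rates in higher dimensions. Dell'Oro, Gaetan and Opitz (2026) treat Gaussian location-scale mixtures, and Campbell, Di Bernardino and Opitz (2026) study how excursion sets scale with the threshold. We know of no earlier sharp bound linking two finite thresholds over the whole class.

For Gaussian vectors, Slepian's (1962) inequality and the simplex comparison of Mulgund (2026) compare correlation matrices at a fixed level. The closest tools for comparing two levels are dilation inequalities for convex sets (Sudakov and Zalgaller, 1974; Latała and Oleszkiewicz, 1999; Borell, 2008). These are not sharp for our events, and they do not account for the change of margins caused by $R$.

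We answer the question in two steps. Theorem 1 shows that, for Gaussian vectors, two sites are the worst case. Theorem 2 then optimizes over the scale. A simple consequence is that, for every Gaussian scale mixture and $1/2\le v\le u<1$,
$$
\chi_D(v)\ge\frac12\quad\Longrightarrow\quad \chi_D(u)\ge\frac{1-u}{2(1-v)},
$$
and the right-hand side cannot be increased.

Notation is fixed in §1.2, and the Gaussian inequality is stated in §2. The extrapolation bounds and their sharpness are given in §3, and their use is illustrated in §4. Section 5 discusses extensions and limitations. All theorems are proved in the Appendix.

### 1.2 Joint exceedance coefficients

Throughout, $W=(W_1,\dots,W_D)^T$ is a centered Gaussian vector with unit variances and an arbitrary, possibly singular, correlation matrix $\Sigma$. The scale $R>0$ is independent of $W$ and has an arbitrary distribution. Let $X=RW$, let $x_u$ be the $u$-quantile of $X_1$, and put
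$$
\chi_D(u)=\frac{\Pr(X_1>x_u,\dots,X_D>x_u)}{1-u},\qquad 1/2\le u<1. \tag{1}
$$
This coefficient depends only on the copula of $X$. When $D=2$ it is a conditional exceedance probability, whose limit, if it exists, is the coefficient $\chi$ of Coles, Heffernan and Tawn (1999). The value $\chi_D(1/2)$ is twice the orthant probability of $W$ and does not depend on $R$.

## 2 Joint exceedances of Gaussian vectors

### 2.1 The Gaussian pair

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Let $(Z_1,Z_2)$ be a standard Gaussian pair with correlation $\rho\in(-1,1)$. Our bounds are expressed through
$$
\Psi_\rho(q)=\Pr(Z_1>z\mid Z_2>z),\qquad \bar\Phi(z)=q\in(0,1/2].
$$
This function is continuous and strictly increasing in both $\rho$ and $q$. It tends to zero as $q\to0$, and
$$
\Psi_\rho(1/2)=\frac12+\frac{\arcsin\rho}{\pi}. \tag{2}
$$

### 2.2 Two sites are the worst case

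**Theorem 1 (Reverse isoperimetric inequality for Gaussian minima).** *Let $\rho\in(-1,1)$. If*
$$
\Pr\Big(\min_j W_j>t\Big)\ge\Pr\{\min(Z_1,Z_2)>t\} \tag{3}
$$
*holds at one level $t\ge0$, then it holds at every higher level. If (3) is an equality, then the density of $\min_jW_j$ at $t$ is at most that of $\min(Z_1,Z_2)$.*

The event in (3) is an intersection of half-spaces at distance $t$ from the origin, and the density at $t$ is its Gaussian surface area. Among such sets of given Gaussian measure, a wedge therefore has the *largest* surface area.

Write $b(t)$ for the left-hand side of (3). The dilation inequality for convex sets gives
$$
b(rt)\ge\bar\Phi[r\,\bar\Phi^{-1}\{b(t)\}],\qquad r\ge1.
$$
Theorem 1 improves on this, since the matching pair obeys the same inequality, and it remains informative at $t=0$.

There are two geometric antecedents. Bezdek and Schneider (2010) proved that a lune has the largest volume among spherical convex bodies of given inradius. This corresponds to comparing $t=0$ with $t\to\infty$. Theorem 1 is also a Gaussian counterpart of Borisenko's conjecture that lenses solve the reverse isoperimetric problem for intersections of equal balls; see Borisenko and Drach (2014) for the plane and Drach and Tatarko (2023) for $\mathbb R^3$. Our proof does not use these results.

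## 3 Tail behavior at finite thresholds

### 3.1 Extrapolation bounds

The following is our main result.

**Theorem 2 (Extrapolation bound for Gaussian scale mixtures).** *Let $1/2\le v<1$, $\rho\in(-1,1)$ and $q\in(0,1/2]$. Suppose that*
$$
\chi_D(1/2)\ge\Psi_\rho(1/2),\qquad \chi_D(v)\ge\Psi_\rho(q). \tag{4}
$$
*Then*
$$
\chi_D(u)\ge\Psi_\rho\Big(q\,\frac{1-u}{1-v}\Big),\qquad v\le u<1. \tag{5}
$$

Taking $v=q=1/2$ shows that a Gaussian pair has the smallest curve $\chi_D(u)$ among all scale mixtures with the same orthant probability. For $D=2$, this special case is a simple consequence of Jensen's inequality.

The first condition in (4) can be dispensed with, because $\chi_D(v)\le\chi_D(1/2)$ always holds.

**Corollary 3 (Bound from a single threshold).** *Let $1/2\le v\le u<1$, $\varepsilon=(1-u)/(1-v)$ and $\chi_v=\chi_D(v)\in(0,1)$. Then*
$$
\Psi_{-\cos(\pi\chi_v)}(\varepsilon/2)\ \le\ \chi_D(u)\ \le\ \min(1,\chi_v/\varepsilon). \tag{6}
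$$

The upper bound holds for every copula. The lower bound is specific to the scale mixture structure. It fails, for instance, for bivariate elliptical distributions with bounded radius, for which $\chi_2(u)=0$ near $u=1$.

### 3.2 Sharpness

Consider a Gaussian pair multiplied by a scale that equals $1$ with probability $p$ and is negligible otherwise. For $1-u\le p/2$, its coefficient is $\Psi_\rho\{(1-u)/p\}$. This intermittent pair is the extremal model.

**Theorem 4 (Sharpness).** *Fix $D\ge2$.*

*(a) Let $1/2\le v\le u<1$, $\rho\in(-1,1)$ and $1-v\le q\le1/2$. The infimum of $\chi_D(u)$ over all Gaussian scale mixtures satisfying (4) equals the right-hand side of (5). In particular, the lower bound in (6) is best possible for every $v$ and $u$.*

*(b) Let $\varepsilon,\chi_0\in(0,1)$. The supremum of $\chi_D\{1-\varepsilon(1-v)\}$, over all $v\in[1/2,1)$ and all Gaussian scale mixtures with $\chi_D(v)\le\chi_0$, equals $\min(1,\chi_0/\varepsilon)$.*

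The restriction $q\ge1-v$ loses nothing. By Theorem 2 at the median, the first condition in (4) already implies $\chi_D(v)\ge\Psi_\rho(1-v)$.

Thus the construction $RW$ limits how fast dependence can weaken. It imposes no nontrivial limit, uniform in $v$, on how fast dependence can strengthen.

The matched Gaussian copula can be far from the worst case. Fix $\varepsilon$ and $\chi_2(v)=1/2$, and let $v\to1$. Then the Gaussian value of $\chi_2(u)$ tends to $1/2$, whereas the infimum is $\varepsilon/2$.

### 3.3 Models bridging the two dependence classes

When the scale distribution is known and sufficiently regular, Theorem 1 gives a stronger conclusion. Let $\chi_2(u;\rho)$ denote the coefficient (1) of the pair $R(Z_1,Z_2)$.

**Corollary 5 (Log-concave scales).** *Suppose that $\log R$ has a log-concave density. If $\chi_D(v)\ge\chi_2(v;\rho)$ for some $v\in[1/2,1)$ and $\rho\in(-1,1)$, then $\chi_D(u)\ge\chi_2(u;\rho)$ for all $u\in[v,1)$.*

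This covers the Student-$t$ model and Model 2 of Huser et al. (2017), in which
$$
\Pr(R>r)=\exp\{-\gamma(r^\beta-1)/\beta\},\qquad r\ge1.
$$
Indeed, $\log R$ then has density $\gamma\exp\{\beta y-\gamma(e^{\beta y}-1)/\beta\}$ for $y\ge0$. This is log-concave for every $\beta>0$ and in the asymptotically dependent limit $\beta=0$. On both sides of the bridge, the bivariate tail formulas of that paper therefore give lower bounds for any number of sites, once $\rho$ is calibrated at one threshold.

## 4 Illustration

The bounds require only bivariate normal probabilities. We use $\Psi_{1/2}(0.1)\approx0.324$, $\Psi_{1/2}(0.05)\approx0.244$ and $\Psi_{1/2}(0.01)\approx0.129$.

If a network has $\chi_D(0.95)=2/3$, Corollary 3 gives $\chi_D(0.995)>0.24$ and $\chi_D(0.999)>0.12$. Information at the median helps when tail dependence is weaker. If $\chi_D(1/2)\ge2/3$ and $\chi_D(0.95)\ge0.33$, Theorem 2 with $q=0.1$ gives $\chi_D(0.995)>0.12$.

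Since the assumptions (4) are inequalities, sampling uncertainty is easy to include. Let $0<L_1\le L_0<1$ be simultaneous lower confidence limits for $\chi_D(v)$ and $\chi_D(1/2)$, respectively. With $\rho=-\cos(\pi L_0)$ and $q=\Psi_\rho^{-1}(L_1)$, inequality (5) is a lower confidence band at the same confidence level, valid for all $u\ge v$ at once.

Theorem 2 also provides a diagnostic. Suppose that $0<\chi_D(1/2)<1$, put $\rho^\star=-\cos\{\pi\chi_D(1/2)\}$, and define
$$
p(u)=\frac{1-u}{\Psi_{\rho^\star}^{-1}\{\chi_D(u)\}}.
$$
This is the switching probability of the intermittent pair that matches the model at $1/2$ and at $u$. The theorem says that $p(u)$ is nonincreasing from $p(1/2)=1$. A significant increase in an estimate of $p(u)$ is evidence against every Gaussian scale mixture.

## 5 Discussion

We have determined the fastest possible weakening of joint exceedance probabilities in Gaussian scale mixtures above the median. Because the bounds do not depend on $D$, they extend to a continuous field and the event that $X(s)\ge x_u$ throughout a region. The assumptions (4) pass to finite subsets of the region, and (5) passes to the limit along a countable dense set.

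Corollary 3 also allows a random correlation matrix independent of $R$, as in the correlation mixtures of Manner and Segers (2011). By (8) below, the derivative of the lower bound in (6) with respect to $\chi_v$ is $\varepsilon^{-1}\exp\{-z^2/(1+\rho)\}$, where $\rho=-\cos(\pi\chi_v)$ and $\bar\Phi(z)=\varepsilon/2$. The bound is therefore convex in $\chi_v$, and Jensen's inequality applies.

The results concern exceedance at all sites of a common quantile level. Unequal levels, and exceedance at a given fraction of the sites, are not covered. Sharpness refers to the whole class, so a better bound may be available for a specified matrix $\Sigma$ with $D\ge3$.

## Appendix: Proofs

Let $N$ be standard normal, and let $w(t)=t\phi(t)/\bar\Phi(t)$, which is increasing on $[0,\infty)$. Write
$$
b(t)=\Pr\Big(\min_jW_j>t\Big),\qquad c(t)=b(t)/\bar\Phi(t).
$$
Repeated coordinates of $W$ may be deleted. If only one coordinate remains, the lower bounds are trivial. We therefore assume that $D\ge2$ and that $\rho_{jk}<1$ for $j\ne k$. We begin with a known fact and two lemmas on pairs.

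**Lemma 6 (Density of a Gaussian minimum; Ylvisaker, 1968; Chernozhukov, Chetverikov and Kato, 2015).** *The variable $\min_jW_j$ has density $\phi g$ on $\mathbb R$, where*
$$
g(t)=\sum_j\Pr\{W_k-\rho_{jk}W_j>(1-\rho_{jk})t\ \text{ for all }k\ne j\}
$$
*is nonincreasing. If $b(0)>0$, then $g$ is continuous and, on $[0,\infty)$, we have $0<c<g$, $c'<0$ and $c(t)\to0$ as $t\to\infty$.*

*Proof.* The minimizing index is almost surely unique, and conditioning on the corresponding coordinate gives the formula.

If $b(0)>0$, no correlation equals $-1$, so $g$ is continuous and tends to zero at infinity. Moreover, the support of $W$ is a linear space containing a vector with positive coordinates, so $b(t)>0$ for all $t$. Hence $c(t)=E\{g(N)\mid N>t\}$ lies strictly between $0$ and $g(t)$. Finally, $c'=-(\phi/\bar\Phi)(g-c)$. ∎

For a pair with correlation $\rho$, put $\tau=\{(1-\rho)/(1+\rho)\}^{1/2}$ and write $b_\tau,c_\tau,g_\tau$ for these three functions. Then $g_\tau(t)=2\bar\Phi(\tau t)$ and $\Psi_\rho\{\bar\Phi(z)\}=c_\tau(z)$. Representing the pair as $(Z\pm\tau N)/(1+\tau^2)^{1/2}$, with $Z$ an independent standard normal variable, gives
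$$
b_\tau(t)=E\,\bar\Phi\{t(1+\tau^2)^{1/2}+\tau|N|\}. \tag{7}
$$
Differentiating $b_\tau(t)=\int_t^\infty\phi g_\tau$ in $\tau$ gives Owen's (1956) formula
$$
b_\tau(t)=\frac1\pi\int_\tau^\infty\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy,\qquad t\ge0. \tag{8}
$$
At $\tau=0$, these formulas give $g_0=1$ and $b_0=\bar\Phi$.

**Lemma 7 (Pairs with equal coefficients).** *Let $0<\tau'\le\tau$, $y>0$ and $t\ge0$. If $c_{\tau'}(t)=c_\tau(y)$, then $t\ge y$ and $g_{\tau'}(t)\le g_\tau(y)$.*

*Proof.* We have $c_{\tau'}(y)\ge c_\tau(y)=c_{\tau'}(t)$, so $t\ge y$. Let $V_y$ have the law of $N/y$ given $N>y$. For $r\ge1$,
$$
\Pr(V_y>r)=\exp\Big\{-\int_1^r w(\theta y)\,\theta^{-1}d\theta\Big\},
$$
so $V_t$ is stochastically smaller than $V_y$. If $\tau't<\tau y$, then
$$
c_{\tau'}(t)=2E\bar\Phi(\tau'tV_t)>2E\bar\Phi(\tau yV_y)=c_\tau(y),
$$
a contradiction. Hence $\tau't\ge\tau y$. ∎

**Lemma 8 (Supporting inequality for a pair).** *For $\tau,z>0$ there is a constant $\kappa=\kappa(\tau,z)>0$ such that*
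$$
w(t)\{g_\tau(t)-g_\tau(z)\}\le\kappa\{c_\tau(t)-c_\tau(z)\},\qquad t\ge0.
$$

*Proof.* We use the sign-change method of total positivity (Karlin, 1968). Put $c_\star=c_\tau(z)$, $g_\star=g_\tau(z)$ and $\kappa=w(z)g_\tau'(z)/c_\tau'(z)>0$. We must show that
$$
\Upsilon(t)=\kappa\{b_\tau(t)-c_\star\bar\Phi(t)\}-t\phi(t)\{g_\tau(t)-g_\star\}
$$
is nonnegative. By the choice of $\kappa$, we have $\Upsilon(z)=\Upsilon'(z)=0$.

Let $s=t^2/2>0$. Then
$$
t\phi(t)g_\tau(t)=\frac{2se^{-s}}{\pi}\int_\tau^\infty e^{-sy^2}dy .
$$
Use this identity and (8), each at $\tau$ and at $0$, and integrate the terms from (8) by parts. This gives
$$
\Upsilon(t)=\frac{2se^{-s}}{\pi}\,I(s),\qquad I(s)=\int_0^\infty e^{-sy^2}K(y)\,dy,
$$
where
$$
K(y)=\begin{cases}g_\star-\kappa c_\star\,y\arctan y,& y\le\tau,\\[2pt]
\kappa y\{(1-c_\star)\arctan y-\arctan\tau\}-(1-g_\star),& y>\tau.\end{cases}
$$

On $(0,\tau]$, the function $K$ decreases from $g_\star>0$. On $(\tau,\infty)$, it is negative while the expression in braces is nonpositive, and it increases afterwards. It tends to infinity, because $c_\star<c_\tau(0)=1-(2/\pi)\arctan\tau$. Hence there are $y_1\le\tau<y_2$ such that $(y_1^2-y^2)(y_2^2-y^2)K(y)\ge0$ for almost all $y$.

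Put $J=I'+y_2^2I$. The last inequality gives $J'+y_1^2J\ge0$, so $e^{y_1^2s}J(s)$ is nondecreasing. At $s_0=z^2/2$, we have $I(s_0)=J(s_0)=0$. Thus $J\le0$ before $s_0$ and $J\ge0$ after it. Since $(e^{y_2^2s}I)'=e^{y_2^2s}J$, it follows that $I\ge0$. The case $t=0$ follows by continuity. ∎

**Proof of Theorem 1.** The hypothesis implies $b(0)>0$, so $0<b(t)<\bar\Phi(t)$ for all $t\ge0$. By (8), the equation $b_{\tau(t)}(t)=b(t)$ defines a continuously differentiable function $\tau(t)\in(0,\infty)$. We prove that
$$
g(t)\le g_{\tau(t)}(t),\qquad t\ge0. \tag{9}
$$
This is the density assertion. Differentiating the defining equation gives
$$
\tau'(t)\,\partial_\tau b_\tau(t)\big|_{\tau=\tau(t)}=\phi(t)\{g_{\tau(t)}(t)-g(t)\}.
$$
Since $\partial_\tau b_\tau<0$, inequality (9) also shows that $\tau(t)$ is nonincreasing, which is the first assertion.

*Step 1: geometry.* Write $W_j=\langle a_j,\xi\rangle$, where the $a_j$ are unit vectors and $\xi$ is standard Gaussian. Since $b(0)>0$, the convex hull of the $a_j$ does not contain the origin. Let $e/k$ be its point of smallest norm, where $\|e\|=1$ and $k>1$. Put $\sigma=(k^2-1)^{1/2}$.

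We have $\langle a_j,e\rangle\ge1/k$ for all $j$, so
$$
a_j=(e-y_j)/k_j,\qquad y_j\perp e,\qquad 1\le k_j\le k.
$$
The point $e/k$ is a convex combination of those $a_j$ for which $k_j=k$. For these indices $\|y_j\|=\sigma$, and the origin is a convex combination of the $y_j$.

Decompose $\xi=Ze+Y$ with $Y\perp e$. Integrating out $Z$ gives
$$
b(t)=E\bar\Phi(U_t),\qquad U_t=\max_j\{tk_j+\langle y_j,Y\rangle\}.
$$
Since $U_{t+\delta}\le U_t+k\delta$ for $\delta>0$, we obtain
$$
\phi(t)g(t)=-b'(t)\le k\,E\phi(U_t). \tag{10}
$$

Next, $U_t\ge tk+\sigma M$, where
$$
M=\max_{j:\,k_j=k}\langle y_j,Y\rangle/\sigma\ \ge0.
$$
By Lemma 6 applied to $-M$, the density of $M$ is $\phi$ times a nondecreasing function. Its ratio to the density of $|N|$ is thus nondecreasing on $(0,\infty)$, so $M$ is stochastically larger than $|N|$. Therefore
$$
U_t\ \text{ is stochastically larger than }\ tk+\sigma|N|. \tag{11}
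$$
By (7), this implies $b(t)\le b_\sigma(t)$, that is, $\sigma\le\tau(t)$.

*Step 2: reduction to one parameter.* Fix $t$, and put $\tau=\tau(t)$ and $\ell=t(1+\tau^2)$. Define
$$
\psi_\sigma(m)=k\phi(m)-\ell\,\bar\Phi(m),\qquad\text{so that}\qquad \psi_\sigma'(m)=(\ell-km)\phi(m).
$$
This function increases up to $m_\sigma=\ell/k$ and decreases afterwards. Hence $m\mapsto\psi_\sigma\{\max(m_\sigma,m)\}$ is nonincreasing and dominates $\psi_\sigma$. By (10) and (11),
$$
\phi(t)g(t)-\ell b(t)\le E\psi_\sigma(U_t)\le\Lambda(\sigma):=E\,\psi_\sigma\{\max(m_\sigma,\ tk+\sigma|N|)\}. \tag{12}
$$

*Step 3: monotonicity of $\Lambda$.* Now let $\sigma$ vary in $(0,\tau]$, with $k=(1+\sigma^2)^{1/2}$ and with $t$ and $\ell$ fixed. Put
$$
y_0=\frac{m_\sigma-tk}{\sigma}=\frac{t(\tau^2-\sigma^2)}{k\sigma}\ge0,\qquad f(y)=\phi(tk+\sigma y)\phi(y).
$$
We have $dk/d\sigma=\sigma/k$, $\psi_\sigma'(m_\sigma)=0$, and
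$$
\psi_\sigma'(tk+\sigma y)=-k\sigma(y-y_0)\phi(tk+\sigma y).
$$
Differentiating under the expectation therefore yields
$$
\Lambda'(\sigma)=\frac\sigma k\,\phi(m_\sigma)\Pr(|N|\le y_0)+\frac{2\sigma}k\int_{y_0}^\infty f(y)\,dy-2k\sigma\int_{y_0}^\infty(y-y_0)\Big(y+\frac{t\sigma}k\Big)f(y)\,dy .
$$
Because $f'(y)=-k^2(y+t\sigma/k)f(y)$, integration by parts shows that the last two terms cancel. Thus $\Lambda'\ge0$.

At $\sigma=\tau$ we have $y_0=0$, and (7) and its derivative in $t$ give
$$
\Lambda(\tau)=\phi(t)g_\tau(t)-\ell b_\tau(t).
$$
Combining this with (12) and $b(t)=b_\tau(t)$ proves (9). ∎

**Proof of Theorem 2.** Let $\tau$ correspond to $\rho$. The first condition in (4) says that $b(0)\ge b_\tau(0)>0$. By the preceding proof, $\tau(t)$ is nonincreasing, $\tau(t)\le\tau$, and (9) holds.

*Step 1: a supporting inequality in dimension $D$.* Fix $z>0$, and put $c_\star=c_\tau(z)$ and $g_\star=g_\tau(z)$. We claim that there is a finite constant $\kappa^\star$ such that
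$$
w(t)\{g(t)-g_\star\}\le\kappa^\star\{c(t)-c_\star\},\qquad t\ge0. \tag{13}
$$

Since $c(0)\ge c_\tau(0)>c_\star$, there is a unique $t_1>0$ with $c(t_1)=c_\star$. For $t<t_1$, write $\tau_t=\tau(t)$ and define $z_t$ by $c_{\tau_t}(z_t)=c_\star$. Lemma 7 gives $z_t\ge z$ and $g_{\tau_t}(z_t)\le g_\star$. Let $\kappa_t=\kappa(\tau_t,z_t)$. By (9) and Lemma 8,
$$
w(t)\{g(t)-g_\star\}\le w(t)\{g_{\tau_t}(t)-g_{\tau_t}(z_t)\}\le\kappa_t\{c(t)-c_\star\}. \tag{14}
$$

Now take any $t'\ge t_1$, and define $y\ge z_t$ by $c_{\tau_t}(y)=c(t')$. Since $\tau(t')\le\tau_t$, Lemma 7 and (9) give $t'\ge y$ and $g(t')\le g_{\tau_t}(y)$. Consequently,
$$
g(t')-g_\star\le g_{\tau_t}(y)-g_{\tau_t}(z_t)\le0.
$$
As $w(t')\ge w(y)$, Lemma 8 yields
$$
w(t')\{g(t')-g_\star\}\le w(y)\{g_{\tau_t}(y)-g_{\tau_t}(z_t)\}\le\kappa_t\{c(t')-c_\star\}. \tag{15}
$$

Put $\kappa^\star=\sup_{t<t_1}\kappa_t$. It is finite, by (15) at any fixed $t'>t_1$. Inequality (13) follows from (14) on $[0,t_1)$, and from (15) on $[t_1,\infty)$.

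*Step 2: mixing over the scale.* For $x>0$, let $T=x/R$, $A(x)=E\bar\Phi(T)$ and $B(x)=Eb(T)$. Then $A(x_u)=1-u$ and $\chi_D(u)=B(x_u)/A(x_u)$. By dominated convergence, $A$ and $B$ are continuously differentiable, with
$$
-xA'(x)=E\{T\phi(T)\}>0,\qquad -xB'(x)=E\{T\phi(T)g(T)\}.
$$
Multiply (13) by $\bar\Phi(t)$, set $t=T$ and take expectations. For every $z>0$, this gives
$$
\frac{B(x)}{A(x)}=c_\tau(z)\quad\Longrightarrow\quad\frac{B'(x)}{A'(x)}\le g_\tau(z). \tag{16}
$$

*Step 3: integration.* Define the continuous positive function
$$
Q(u)=\Psi_\rho^{-1}\big[\min\{\chi_D(u),\Psi_\rho(1/2)\}\big],\qquad 1/2\le u<1.
$$
Suppose that $u>1/2$ and $Q(u)=\bar\Phi(z)<1/2$. Then $\chi_D(u)=c_\tau(z)$, and
$$
\frac{d\chi_D(u)}{d\log(1-u)}=\frac{B'(x_u)}{A'(x_u)}-c_\tau(z),\qquad Q\,\Psi_\rho'(Q)=g_\tau(z)-c_\tau(z)>0.
$$
By (16), $d\log Q/d\log(1-u)\le1$. Hence $Q(u)/(1-u)$ is nondecreasing on every interval where $Q<1/2$.

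Fix $u>v$. If $Q(u)=1/2$, then (5) is immediate. Otherwise, let $v'$ be the last point of $[v,u]$ at which $Q=1/2$, or let $v'=v$ if there is none. Then
$$
\frac{Q(u)}{1-u}\ge\frac{Q(v')}{1-v'}\ge\frac{Q(v)}{1-v}\ge\frac q{1-v},
$$
which proves (5). ∎

**Proof of Corollary 3.** Since $\chi_v>0$, we have $b(0)>0$. The coefficient $\chi_D(v)$ is a weighted average of values of the decreasing function $c$, so $\chi_v\le c(0)=\chi_D(1/2)$. By (2), both conditions in (4) hold with $\rho=-\cos(\pi\chi_v)$ and $q=1/2$. The upper bound holds because the joint exceedance probability is nonincreasing in $u$ and is at most $1-u$. ∎

**Proof of Theorem 4.** By repeating a coordinate, it suffices to take $D=2$.

(a) Put $p=(1-v)/q\le1$. Let $R=1$ with probability $p$ and $R=\delta$ otherwise, and take a correlation $\rho'\in(\rho,1)$. For $u\ge v$, define $z\ge0$ by $p\bar\Phi(z)=1-u$. The quantile $x_u$ solves
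$$
p\bar\Phi(x_u)+(1-p)\bar\Phi(x_u/\delta)=p\bar\Phi(z).
$$
Thus $x_u\ge z$. For any fixed $x>z$, the left-hand side evaluated at $x$ tends to $p\bar\Phi(x)<p\bar\Phi(z)$ as $\delta\to0$. Hence $x_u\to z$, and the second term on the left tends to zero. It follows that
$$
\chi_2(u)\to\Psi_{\rho'}\{(1-u)/p\},\qquad u\ge v.
$$
Since $\rho'>\rho$, conditions (4) hold for small $\delta$. Letting $\rho'\downarrow\rho$ proves the first claim.

For (6), take $q=1/2$ and $\rho=-\cos(\pi\chi_v)$. The correlation can then be lowered until $\chi_2(v)$ equals $\chi_v$ exactly, and by (8) this only lowers $\chi_2(u)$.

(b) Fix $\omega\in(0,\chi_0)$ and let $x\to\infty$. Take $\tau=x^{-1/2}$. Let $R=x^2$ with probability $2\omega\bar\Phi(x)/(1-\omega)$ and $R=1$ otherwise, and choose $v$ so that $x_v=x$. The large scale contributes a fraction $\omega+o(1)$ of $1-v$.

We have $c_\tau(x)\le2\bar\Phi(x^{1/2})\to0$, whereas $c_\tau\to1$ uniformly on bounded sets. Therefore $\chi_2(v)\to\omega<\chi_0$.

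Let $1-u=\varepsilon(1-v)$. If $x_u\le2x$, the large scale contributes $\{\omega+o(1)\}(1-v)$ to $1-u$. If $x_u>2x$, the unit scale contributes only $o(1-v)$. In both cases the large scale contributes at least $\{\min(\omega,\varepsilon)+o(1)\}(1-v)$, and so $x_u/x^2$ stays bounded. Hence
$$
\liminf\chi_2(u)\ge\min(1,\omega/\varepsilon).
$$
Let $\omega\uparrow\chi_0$. The reverse inequality is the elementary upper bound in (6). ∎

**Proof of Corollary 5.** Put $d=b-b_\tau$. By Theorem 1, there is $t_0\in[0,\infty]$ such that $d<0$ on $[0,t_0)$ and $d\ge0$ on $[t_0,\infty)$. If $v=1/2$, then $t_0=0$ and the claim follows.

Otherwise, let $d^+$ and $d^-$ be the positive and negative parts of $d$, and put $P^\pm(x)=E\,d^\pm(x/R)$. The hypothesis is $P^+(x_v)\ge P^-(x_v)$. If $h$ is the log-concave density of $\log R$, then
$$
h(r-y)\,h(r'-y')\ge h(r-y')\,h(r'-y),\qquad r\le r',\quad y\le y'.
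$$
Take $r=\log x_v$ and $r'=\log x_u$, multiply by $d^-(e^y)d^+(e^{y'})$, and integrate. This gives
$$
P^-(x_v)P^+(x_u)\ge P^+(x_v)P^-(x_u).
$$
If $P^-(x_v)>0$, it follows that $P^+(x_u)\ge P^-(x_u)$. If $P^-(x_v)=0$, then $x_v/R\ge t_0$ almost surely, so $P^-(x_u)=0$ as well. In either case, $\chi_D(u)\ge\chi_2(u;\rho)$. ∎
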